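\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Def}{Definition}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Pro}[Def]{Proposition}
\newtheorem{Cor}[Def]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{pf}{\noindent{\it Proof.}}{\hfill$\Box$\medskip}

\begin{document}
\title{Permutation Entropy of Iterated Orderings\\ and Riffle Shuffles with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sorting a word of length $L$ drawn from a finite-state stationary process gives a random permutation, which is an inverse riffle shuffle of $L$ cards. We study the entropy of the product of $k$ independent permutations of this kind. Suppose that the process has entropy rate $h>0$ and that one letter is asymptotically independent of the distant letters on both sides, as is the case for irreducible aperiodic Markov chains and their functions. We prove that the entropy of the product is $(1+o(1))\min\{khL,\log L!\}$ as $L\to\infty$, uniformly in $k\geq1$. Thus the equality between the permutation entropy rate and the entropy rate, which is the case $k=1$, persists under composition until the symmetric group is full. The entropy gained per card in one shuffle drops abruptly from $h$ to $0$ after $(\log L)/h$ shuffles. This applies to the clumpy and dealer shuffles with any fixed nondegenerate parameter. A periodic counter-example shows that ergodicity alone is not sufficient. The results concern entropy to first order, and do not determine the mixing time in total variation.
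\end{abstract}

\section{Introduction}
Permutation entropy, introduced by Bandt and Pompe \cite{BP}, measures a time series through the ordering of its values. For a finite-state stationary process with entropy rate $h$, passing from values to orderings costs nothing to first order: the permutation that sorts a word of length $L$ has entropy $hL+o(L)$. This theorem is due to Amig\'o, Kennel and Kocarev \cite{AKK}. Haruna and Nakajima \cite{HN} derived it from a duality between words and permutations, which shows that only polynomially many words share an ordering. They used the same duality to recover finer quantities from orderings for Markov and hidden Markov processes \cite{HN,HN2}.

Orderings can also be composed. Let $\pi_1,\pi_2,\ldots$ be the orderings of independent words of length $L$, and put $\sigma_k=\pi_1\cdots\pi_k$. How much of the information in the $k$ words survives in this one permutation? It cannot exceed the amount supplied, which is about $khL$, or the capacity $\log L!$ of the symmetric group.

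This is also a question about card shuffling. The permutation $\pi_1$ is an inverse riffle shuffle whose interleaving is given by the word, and the binomial formula for the fibres in \cite[Lemma 5]{HN} is the formula of Bayer and Diaconis \cite{BD}. When the letters are independent, $k$ shuffles amount to one shuffle over a larger alphabet \cite{BD,DFP}, and much is known. For fair binary letters, Trefethen and Trefethen \cite{TT} observed that the entropy grows linearly for about $\log_2L$ shuffles, and Stark, Ganesh and O'Connell \cite{SGO} proved it. Sellke \cite{Se} proved cutoff in total variation for biased letters. Sellke, Shi and Wang \cite{SSW} treated general pile sizes with uniform interleaving, and named non-uniform interleaving as the main remaining challenge. The natural model for it is a Markov word, discussed by Diaconis \cite{Di}, and there the composition rule fails. For the symmetric two-state chain, which gives the clumpy and dealer shuffles, Jonasson and Morris \cite{JM} proved a mixing bound $O(\log^4L)$. See \cite{Ji} for recent work on this and related models, and \cite{OA} for the order of the mixing time of the Thorp shuffle on decks whose size is a power of two. We know of no earlier determination of the entropy of repeated Markov riffle shuffles.

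We show that the two obvious bounds are the only obstructions. Assume that $h>0$ and that one letter is asymptotically independent of the distant letters on both sides (condition (M) in Section 2). Then
\begin{equation}
H(\sigma_k)=(1+o(1))\min\{khL,\ \log L!\}\qquad(L\to\infty),
\label{eq:main}
\end{equation}
uniformly in $k\geq1$ (Theorem \ref{thm:main}). The answer depends on the process only through its entropy rate. For instance, a shuffler who changes hands with probability $q$ and one who does so with probability $1-q$ produce entropy at the same speed, although one drops long clumps and the other nearly alternates. A sharp transition follows. Before time $(\log L)/h$ the final deck retains almost all the information in the first word, and afterwards it retains almost none (Corollary \ref{cor:cut}). The formula can fail for an ergodic process without (M) (Proposition \ref{pro:counter}).

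Here is an outline of the proof. In each round every card receives a letter, which we call its label. The duality between values and orderings lets us read from the final deck the last $\ell\approx(\log L)/H(S_1)$ labels of most cards, where $H(S_1)$ is the entropy of one letter (Lemma \ref{lem:strings}). For independent letters this is enough. For a process with memory we have $h<H(S_1)$, and we must reach the later time $(\log L)/h$. We therefore also reveal those older labels that can be described cheaply, choosing them by a minimization. Two kinds of cards result. If the whole history of a card is revealed, the card contributes at least $h$ per round, hence $\log L$ in total. Otherwise its revealed history starts at some later round. During the next $\ell$ rounds its neighbours in the deck must be unpredictable, because each of them carries a copy of its most recent hidden labels (Lemma \ref{lem:spread}). A card with unpredictable neighbours contributes $H(S_1)$ per round instead of $h$ (Proposition \ref{pro:round}), and the total is again $\log L$.

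Some of the tools have precedents in other subjects. Hiding a random set of coordinates follows the argument of Katz and Trevisan for locally decodable codes \cite{KT}. The chain rule in a random order is the area theorem of coding theory \cite{AKB}. Extracting a maximal structured part so that the remainder is spread out is familiar from work on sunflowers \cite{ALWZ}.

Section 2 describes products of orderings in terms of labels. Section 3 proves the entropy inequality for one round. Section 4 proves (\ref{eq:main}). Section 5 gives consequences and the counter-example.

\section{Products of Orderings}

\subsection{Words, Decks and Labels}
Let ${\bf S}=\{S_j\}_{j\in\mathbb Z}$ be a stationary process with values in $A_n=\{1,\ldots,n\}$. We write $S_1^L=S_1\cdots S_L$, and use $p$ for the probabilities and conditional probabilities of ${\bf S}$. Logarithms are to base $2$. Put
\[
h=\lim_{L\to\infty}\frac{H(S_1^L)}L,\qquad h_1=H(S_1),\qquad
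\gamma(R)=I\bigl(S_0;(S_j)_{|j|>R}\bigr).
\]
We assume throughout that $h>0$. Our hypothesis on the memory of ${\bf S}$ is
\begin{equation}
\gamma(R)\to0\qquad(R\to\infty).\tag{M}
\end{equation}
It holds whenever $S_j=f(Y_j)$ for a stationary, irreducible and aperiodic finite Markov chain $\{Y_j\}$, since then $\gamma(R)\leq I(Y_0;Y_{-R-1},Y_{R+1})\to0$. This covers irreducible aperiodic Markov chains of any order and hidden Markov models with such an internal chain.

As in \cite{HN}, let $\phi:A_n^L\to\mathcal S_L$ send a word $s_1^L$ to the permutation $\pi$ such that $s_{\pi(1)}\leq\cdots\leq s_{\pi(L)}$, with equal letters kept in their original order. Let $S^{(1)},S^{(2)},\ldots$ be independent copies of $S_1^L$, and define
\[
\sigma_0={\rm id},\qquad \sigma_t=\sigma_{t-1}\circ\phi(S^{(t)}).
\]
We regard $\sigma_t(j)$ as the card in position $j$ after $t$ rounds. In round $t$ the word $S^{(t)}$ is laid along the deck, so that card $c$ receives the {\it label}
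\[
X_t(c)=S^{(t)}_{\sigma_{t-1}^{-1}(c)},
\]
and the deck is then sorted stably by label. The permutation $\sigma_k^{-1}$ is the outcome of $k$ riffle shuffles, and has the same entropy as $\sigma_k$.

\begin{Lem}
\begin{itemize}
\item[(i)] In the deck $\sigma_t$ the cards are in increasing lexicographic order of $(X_t(c),\ldots,X_1(c),c)$.
\item[(ii)] For each card $c$, the labels $X_1(c),X_2(c),\ldots$ are independent, and each has the law of $S_1$.
\item[(iii)] The increment $d_k=H(\sigma_k)-H(\sigma_{k-1})$ equals $I(S^{(1)};\sigma_k)$. It is non-increasing in $k$, and $0\leq d_k\leq H(S_1^L)$.
\end{itemize}
\label{lem:basic}
\end{Lem}
\begin{pf}
Part (i) follows by induction from the stability of the sort. For (ii), the position of $c$ before round $t$ is determined by the earlier words, and $S^{(t)}$ is stationary and independent of them. Part (iii) is standard for random walks on groups \cite{KV}. We have $H(\sigma_k|S^{(1)})=H(\sigma_{k-1})$, and $S^{(1)}\to\sigma_k\to\sigma_{k+1}$ is a Markov chain.
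\end{pf}

\subsection{Recent Labels and Neighbours}
Fix integers $M\geq2$ and $R\geq1$. For large $L$ put
\[
b=\Bigl\lfloor\frac{\log L}{(M+1)h_1}\Bigr\rfloor,\qquad \ell=Mb,\qquad g=\lceil\sqrt b\,\rceil,
\]
and let $k_1$ be the least multiple of $b$ with $k_1h\geq\log L$. The rounds $1,\ldots,k_1$ split into $K=k_1/b$ consecutive {\it blocks} of length $b$. The number $K$ is bounded as $L\to\infty$, and $K\geq M+1$ because $h\leq h_1$. Error terms refer to $L\to\infty$ with ${\bf S}$, $M$, $R$ and the parameters $\epsilon,\eta,\theta$ introduced below held fixed.

Let $N_t(c)$ be the set of cards other than $c$ within distance $R$ of $c$ in the deck $\sigma_{t-1}$. These are the {\it neighbours} of $c$ in round $t$. For $t\leq k_1$, we call the pair $(c,t)$ {\it regular} if every $c'\in N_t(c)$ satisfies both of the following:
\begin{itemize}
\item[(a)] $X_s(c')=X_s(c)$ for all $s\geq1$ with $t-\ell\leq s<t$;
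\item[(b)] if $t+g\leq k_1$, then $X_s(c')\neq X_s(c)$ for some $s$ with $t\leq s<t+g$.
\end{itemize}
Thus the neighbours share a long past with $c$, but soon part from it.

\begin{Lem}
\begin{itemize}
\item[(i)] Let $W_0$ be the array of the labels of all cards in the rounds $k_1-\ell<t\leq k_1$. Then $H(W_0|\sigma_{k_1})=o(L\log L)$.
\item[(ii)] The expected number of pairs $(c,t)$ with $t\leq k_1$ that are not regular is $o(L\log L)$.
\end{itemize}
\label{lem:strings}
\end{Lem}
\begin{pf}
Consider at most $\ell$ consecutive rounds, and let $D$ be the number of distinct strings of labels that the cards receive in them. By the weak law of large numbers, a string of $\ell$ independent copies of $S_1$ lies with probability $1-o(1)$ in a fixed set of at most
\[
2^{\ell h_1(1+1/(2M))}\leq L^{(M+1/2)/(M+1)}
\]
strings. For fewer rounds we take the prefixes of these strings. By Lemma \ref{lem:basic} (ii), the expected number of cards whose string is outside this set is $o(L)$. Hence $\E D=o(L)$, uniformly in the choice of rounds. By Lemma \ref{lem:basic} (i), after the last of these rounds the deck consists of $D$ intervals, on each of which the string is constant.

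(i) Given $\sigma_{k_1}$, we can specify $W_0$ by the boundaries of the intervals and one string for each interval. So $H(W_0|\sigma_{k_1})\leq L+(\E D)\,\ell\log n$.

(ii) For a given $t$, condition (a) can fail only for the at most $2RD$ cards near a boundary. For (b), put $\kappa=\max_{1\leq d\leq R}\Pr\{S_0=S_d\}$. We have $\kappa<1$, since otherwise ${\bf S}$ would be periodic and $h$ would vanish. The distance between two cards does not increase when they receive the same label. Hence (b) fails for $(c,t)$ with probability at most $2R\kappa^g=o(1)$. Sum over the $k_1=O(\log L)$ rounds.
\end{pf}

\section{Values Read along a Hidden Ordering}
Suppose that a word is laid along a deck whose order is only partly known. We show that a card whose neighbours cannot be guessed contributes the full one-letter entropy. All random variables in this section take finitely many values. We begin with two standard estimates.

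\begin{Lem}
Let $\xi,Y,Y'$ be random variables.
\begin{itemize}
\item[(i)] If the event $G$ is determined by $(Y,Y')$, then
\[
\E[-\one_G\log\Pr(\xi|Y,Y')]\geq\E[-\one_G\log\Pr(\xi|Y)]-I(\xi;Y'|Y).
\]
\item[(ii)] If $\xi$ takes at most $n+1$ values and $\Pr\{Y\neq Y'\}=\delta$, then
\[
H(\xi|Y')\leq H(\xi|Y)+c_n\sqrt\delta,\qquad c_n=2+\log(n+1).
\]
\end{itemize}
\label{lem:standard}
\end{Lem}
\begin{pf}
(i) The conditional expectation of $\log[\Pr(\xi|Y,Y')/\Pr(\xi|Y)]$ given $(Y,Y')$ is non-negative, and its mean is $I(\xi;Y'|Y)$.

(ii) Let $\chi$ be the indicator of $Y\neq Y'$. Then
\[
H(\xi|Y')\leq H(\chi)+H(\xi|Y',\chi)\leq H(\chi)+\delta\log(n+1)+H(\xi|Y,\chi),
\]
and $H(\chi)\leq2\sqrt\delta$.
\end{pf}

Let $S=S_1^L$, and let $Z$ and $W$ be jointly distributed with $S$ in any way. Let a deck $\tau\in\mathcal S_L$ and a random variable $V$ be functions of $Z$. Let $F\subseteq C$ be sets of cards that are functions of $V$. For a card $c$ in position $j=\tau^{-1}(c)$, put
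\[
X(c)=S_j,\qquad u(c)=-\log p(S_j),\qquad v(c)=-\log p(S_j|S_1^{j-1}).
\]
We write $X_D$ for the restriction of $X$ to a set $D$ of cards, and {\it we assume that $W$ determines $V$ and $X_C$}. Let $N(c)$ be the set of other cards within distance $R$ of $c$ in $\tau$. The quantity
\[
Q(c)=\sum_{c'}\Pr\{c'\in N(c)\,|\,W\}^2
\]
measures how well the neighbours of $c$ can be guessed from $W$.

\begin{Pro}
For $0<\eta<1/2$,
\begin{align*}
H(X_C|V)\geq{}&(1-2\eta)\,\E\Bigl[\sum_{c\in F}u(c)+\sum_{c\in C\setminus F}v(c)\Bigr]-L\gamma(R)\\
&-2\eta^{-2R-1}I(S;Z)-c_n\eta^{-R/2}\sum_c\bigl(\E[\one_{\{c\in F\}}Q(c)]\bigr)^{1/4}.
\end{align*}
\label{pro:round}
\end{Pro}
\begin{pf}
A {\it $\beta$-subset} of a finite set contains each element independently with probability $\beta$, and is independent of $(S,Z,W)$. Let $J_j$ be a $\beta$-subset of $\{1,\ldots,L\}\setminus\{j\}$, and put
\[
f(\beta)=\sum_{j=1}^L I(S_j;Z\,|\,S_{J_j},J_j).
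\]
Attach independent uniform marks in $[0,1]$ to the positions, and expand $I(S;Z)$ by the chain rule in increasing order of the marks. This gives $\int_0^1f(\beta)\,d\beta=I(S;Z)$. Since $f\geq0$, we can fix
\begin{equation}
\beta\in[1-2\eta,1-\eta]\quad\text{with}\quad f(\beta)\leq\eta^{-1}I(S;Z).
\label{eq:beta}
\end{equation}
Let $B$ be a $\beta$-subset of the cards, and put $B_0=B\cap(C\setminus F)$. Discarding the labels outside $B$, we get
\begin{equation}
H(X_C|V)\geq H(X_{B_0}|V,B)+H(X_{B\cap F}|V,B,X_{B_0}).
\label{eq:split}
\end{equation}

{\it The cards outside $F$.} In the first term we condition further on $Z$, which together with $B$ fixes the positions of the cards in $B_0$. We expand by the chain rule from left to right, and condition each letter on all the letters to its left. By Lemma \ref{lem:standard} (i),
\begin{align}
H(X_{B_0}|V,B)&\geq\beta\sum_j\E\bigl[-\one_{\{\tau(j)\in C\setminus F\}}\log\Pr(S_j|S_1^{j-1},Z)\bigr]\nonumber\\
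&\geq\beta\,\E\sum_{c\in C\setminus F}v(c)-I(S;Z).
\label{eq:first}
\end{align}

{\it Hiding the neighbours of a card in $F$.} Put $\xi_c=\one_{\{c\in F\}}X(c)$. For a set $D$ of cards, let $Y_c(D)=(V,D,X_{D\cap C})$ if $c\in F$, and $Y_c(D)=V$ otherwise. The pair $(\xi_c,Y_c(D))$ is a function of $(W,D)$. Put
\[
B'_c=B\setminus\{c\},\qquad B''_c=B'_c\setminus N(c).
\]
The entropy of a vector is at least the sum of the entropies of its coordinates, each conditioned on all the others. The event $c\in B$ is independent of $(W,B'_c)$. Therefore
\begin{equation}
H(X_{B\cap F}|V,B,X_{B_0})\geq\beta\sum_cH(\xi_c|Y_c(B'_c)).
\label{eq:erase}
\end{equation}

We compare the conditional laws of $B'_c$ and $B''_c$ given $W$. The first is the law of a $\beta$-subset of the cards other than $c$. With respect to it, the second has the density
\[
\rho(D)=\E\bigl[\one_{\{D\cap N(c)=\emptyset\}}(1-\beta)^{-|N(c)|}\,\big|\,W\bigr].
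\]
Let $N,\tilde N$ be conditionally independent copies of $N(c)$ given $W$. A $\beta$-subset avoids both with probability $(1-\beta)^{|N\cup\tilde N|}$. So the variance of $\rho(B'_c)$ given $W$ is
\[
\E\bigl[(1-\beta)^{-|N\cap\tilde N|}\,\big|\,W\bigr]-1
\leq\eta^{-2R}\Pr\{N\cap\tilde N\neq\emptyset\,|\,W\}\leq\eta^{-2R}Q(c).
\]
The total variation distance between the two conditional laws is thus at most $\eta^{-R}Q(c)^{1/2}$. Couple them optimally for each value of $W$. Under this coupling, $Y_c(B'_c)\neq Y_c(B''_c)$ with probability at most $\eta^{-R}(\E[\one_{\{c\in F\}}Q(c)])^{1/2}$. By Lemma \ref{lem:standard} (ii),
\begin{equation}
H(\xi_c|Y_c(B'_c))\geq H(\xi_c|Y_c(B''_c))-c_n\eta^{-R/2}\bigl(\E[\one_{\{c\in F\}}Q(c)]\bigr)^{1/4}.
\label{eq:hide}
\end{equation}
Each entropy here depends only on the joint law of $W$ and the set in question, so (\ref{eq:hide}) holds for the original variables.

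{\it Revealing the deck.} The variable $Y_c(B''_c)$ is a function of $(Z,B''_c,X_{B''_c})$. Let $J'_j$ be a $\beta$-subset of the positions at distance greater than $R$ from $j$. Given $Z$ and $S$, the set $\tau^{-1}(B''_c)$ has the law of $J'_j$ with $j=\tau^{-1}(c)$. Hence, by Lemma \ref{lem:standard} (i),
\begin{align*}
\sum_cH(\xi_c|Y_c(B''_c))&\geq\sum_j\E\bigl[-\one_{\{\tau(j)\in F\}}\log\Pr(S_j|Z,S_{J'_j},J'_j)\bigr]\\
&\geq\E\sum_{c\in F}u(c)-\sum_jI(S_j;Z,S_{J'_j}\,|\,J'_j).
\end{align*}
The $j$-th term of the last sum is at most $\gamma(R)+I(S_j;Z|S_{J'_j},J'_j)$. The law of $J'_j$ is that of $J_j$ conditioned to avoid at most $2R$ points, an event of probability at least $\eta^{2R}$. So the last sum is at most
\[
L\gamma(R)+\eta^{-2R}f(\beta)\leq L\gamma(R)+\eta^{-2R-1}I(S;Z).
\]
Combine this with (\ref{eq:split})--(\ref{eq:hide}), and use $1-2\eta\leq\beta\leq1$ and $u,v\geq0$.
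\end{pf}

\section{Permutation Entropy of Products}

\subsection{Revealing the Cheap Labels}
We return to the setting of Section 2.2, and fix $\epsilon>0$. A {\it threshold} is a family $T=(T(c))_c$ of random variables with values in $\{0,b,2b,\ldots,k_1-\ell\}$, each of which is an arbitrary function of $S^{(1)},\ldots,S^{(k_1)}$. Its {\it record} is
\[
W_T=\bigl(T,\ (X_t(c):T(c)<t\leq k_1)\bigr).
\]
Thus $T(c)$ is the number of labels of $c$ that stay hidden. There are only finitely many thresholds. From now on, $T$ denotes one that minimizes
\[
H(W_T)+\epsilon\,\E\sum_cT(c),
\]
and $W=W_T$. Comparing $T$ with the constant threshold $k_1-\ell$ and using Lemma \ref{lem:strings} (i), we obtain
\begin{equation}
H(W)\leq H(W_0)+\epsilon k_1L\leq H(\sigma_{k_1})+\epsilon k_1L+o(L\log L).
\label{eq:upper}
\end{equation}
It remains to bound $H(W)$ from below. Call $(c,t)$ {\it fresh} if
\[
0<T(c)<t\leq T(c)+\ell-b.
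\]
This event is determined by $W$, and it implies $t\leq k_1$. Put
\[
q_t(c,c')=\Pr\{c'\in N_t(c)\,|\,W\},\qquad Q_t(c)=\sum_{c'}q_t(c,c')^2.
\]

\begin{Lem}
\[
\sum_{t=1}^{k_1}\sum_c\E\bigl[\one_{\{(c,t)\ {\rm fresh}\}}Q_t(c)\bigr]=o(L\log L).
\]
\label{lem:spread}
\end{Lem}
\begin{pf}
Fix $0<\theta<1$, and define the list of likely neighbours of $c$ by
\[
\Lambda(c)=\{c':q_t(c,c')\geq\theta\text{ for some }t\leq k_1\}.
\]
It is determined by $W$. Since $\sum_{c'}q_t(c,c')\leq2R$, it has at most $2Rk_1/\theta$ members. If $T(c)>0$, a {\it witness} for $c$ is a card in $\Lambda(c)$ that has the same labels as $c$ in the rounds $T(c)-b<s\leq T(c)$. Put $m=\theta b/g$, so that $m\to\infty$. Call $c$ {\it heavy} if $T(c)>0$ and $c$ has at least $m$ witnesses.

We first show that the expected number of heavy cards is $o(L)$. Choose a set $G$ of cards, independently of the words, by including each card independently with probability $m^{-1/2}$. The expectation of $|G|$ plus the number of heavy cards without a witness in $G$ is at most $L(m^{-1/2}+e^{-\sqrt m})$. So we can fix a non-random set $G$ such that $|G|=o(L)$ and the expected number of heavy cards without a witness in $G$ is $o(L)$.

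Let $U$ be the set of heavy cards with a witness in $G$. Define a threshold by
\[
T'(c)=T(c)-b\,\one_{\{c\in U\}}.
\]
Its record can be reconstructed from $W$, from all $k_1$ labels of every card in $G$, and from one pointer for each card $c$. The pointer is $0$ if $c\notin U$. Otherwise it is the rank within $\Lambda(c)$ of the least witness for $c$ in $G$. Hence
\[
H(W_{T'})-H(W)\leq|G|k_1\log n+L\log(1+2Rk_1/\theta)=o(L\log L).
\]
By the minimality of $T$, the left-hand side is at least $\epsilon b\,\E|U|$. Thus $\E|U|=o(L)$, and the claim follows.

Next, say that $c$ is {\it exposed} in round $t$ if $(c,t)$ is fresh and regular and $N_t(c)\cap\Lambda(c)\neq\emptyset$. In this case the rounds $T(c)-b<s\leq T(c)$ all satisfy $t-\ell\leq s<t$. By (a), every card in $N_t(c)\cap\Lambda(c)$ is then a witness for $c$. Suppose that $c$ is exposed in rounds $t$ and $t'\geq t+g$. Freshness gives $t'-t<\ell$. By (b) for $(c,t)$, each card of $N_t(c)$ receives a label different from that of $c$ in some round $s$ with $t\leq s<t'$. By (a) for $(c,t')$, no card of $N_{t'}(c)$ does. So these two sets are disjoint. If $c$ is exposed in at least $\theta b$ rounds, we can select at least $\theta b/g$ of them at mutual distances at least $g$, and therefore $c$ is heavy.

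Consequently the number of fresh pairs $(c,t)$ with $N_t(c)\cap\Lambda(c)\neq\emptyset$ is at most $\theta bL$, plus $k_1$ times the number of heavy cards, plus the number of pairs that are not regular. By Lemma \ref{lem:strings} (ii), its expectation is at most $\theta bL+o(L\log L)$.

Finally, conditioning on $W$ gives
\begin{align*}
\E\bigl[\one_{\{(c,t)\ {\rm fresh}\}}Q_t(c)\bigr]
&=\E\Bigl[\one_{\{(c,t)\ {\rm fresh}\}}\sum_{c'\in N_t(c)}q_t(c,c')\Bigr]\\
&\leq2R\theta+2R\Pr\{(c,t)\text{ is fresh and }N_t(c)\cap\Lambda(c)\neq\emptyset\}.
\end{align*}
The sum in the lemma is thus at most $4R\theta k_1L+o(L\log L)$. Since it does not depend on $\theta$, and $\theta$ is arbitrary, the lemma follows.
\end{pf}

\subsection{The Entropy of the Record}

\begin{Lem}
For $0<\eta<1/2$,
\[
H(W)\geq(1-2\eta)\frac{M-1}{M+1}L\log L-\gamma(R)k_1L-o(L\log L).
\]
\label{lem:record}
\end{Lem}
\begin{pf}
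For $t\leq k_1$, put
\begin{align*}
Z_t&=(T,S^{(1)},\ldots,S^{(t-1)}),&V_t&=\bigl(T,(X_s(c):T(c)<s<t)\bigr),\\
C_t&=\{c:T(c)<t\},&F_t&=\{c:(c,t)\text{ is fresh}\}.
\end{align*}
The chain rule gives
\[
H(W)=H(T)+\sum_{t=1}^{k_1}H\bigl((X_t)_{C_t}\,\big|\,V_t\bigr).
\]
The deck $\sigma_{t-1}$ and the variable $V_t$ are functions of $Z_t$, and $W$ determines $V_t$ and $(X_t)_{C_t}$. So Proposition \ref{pro:round} applies to each term, with $S=S^{(t)}$ and $\tau=\sigma_{t-1}$. We write $u_t(c)$ and $v_t(c)$ for the corresponding quantities.

Consider the last two error terms of the proposition. The words are independent, so
\[
\sum_tI(S^{(t)};Z_t)=\sum_tI(S^{(t)};T\,|\,S^{(1)},\ldots,S^{(t-1)})=H(T)\leq L\log K=O(L).
\]
By H\"older's inequality and Lemma \ref{lem:spread},
\[
\sum_{t,c}\bigl(\E[\one_{\{c\in F_t\}}Q_t(c)]\bigr)^{1/4}\leq(k_1L)^{3/4}\bigl(o(L\log L)\bigr)^{1/4}=o(L\log L).
\]
Hence
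\begin{equation}
H(W)\geq(1-2\eta)\sum_c\E\,\Gamma(c)-\gamma(R)k_1L-o(L\log L),
\label{eq:sum}
\end{equation}
where
\[
\Gamma(c)=\sum_{t:\,c\in F_t}u_t(c)+\sum_{t:\,c\in C_t\setminus F_t}v_t(c).
\]

Fix $c$. Given the first $t-1$ words, $u_t(c)$ has mean $h_1$, and $v_t(c)$ has mean $H(S_j|S_1^{j-1})\geq h$, where $j$ is the position of $c$. Their conditional second moments are bounded in terms of $n$, because $x\log^2x$ is bounded on $(0,1]$. Subtract the conditional means from $u_t(c)$ and $v_t(c)$, and sum over each of the $K$ blocks. This gives $2K$ sums of martingale differences, each with second moment $O(b)$. Let $\Delta(c)$ be the sum of their absolute values, so that $\E\Delta(c)=O(\sqrt b)$.

If $T(c)=0$, then $c\in C_t\setminus F_t$ for every $t$, and
\[
\Gamma(c)\geq k_1h-\Delta(c)\geq\log L-\Delta(c).
\]
If $T(c)>0$, then the fresh rounds of $c$ form $M-1$ whole blocks, and
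\[
\Gamma(c)\geq(M-1)bh_1-\Delta(c)\geq\frac{M-1}{M+1}\log L-O(1)-\Delta(c).
\]
These bounds hold for every outcome, so $\E\,\Gamma(c)\geq\frac{M-1}{M+1}\log L-O(\sqrt{\log L})$ uniformly in $c$. Substitute this in (\ref{eq:sum}).
\end{pf}

\begin{Thm}
Let ${\bf S}$ be a finite-state stationary process with entropy rate $h>0$ that satisfies {\rm (M)}. Then
\[
\lim_{L\to\infty}\ \sup_{k\geq1}\ \left|\frac{H(\sigma_k)}{\min\{khL,\ \log L!\}}-1\right|=0.
\]
\label{thm:main}
\end{Thm}
\begin{pf}
Put $k_0=\lfloor(\log L)/h\rfloor$. We have $0\leq k_1-k_0\leq b+1$ and $k_1\leq2(\log L)/h$. By Lemma \ref{lem:basic} (iii), $H(\sigma_{k_0})\geq H(\sigma_{k_1})-(b+1)h_1L$. Together with (\ref{eq:upper}) and Lemma \ref{lem:record}, this gives
\[
\liminf_{L\to\infty}\frac{H(\sigma_{k_0})}{L\log L}\geq(1-2\eta)\frac{M-1}{M+1}-\frac1{M+1}-\frac{2(\epsilon+\gamma(R))}h.
\]
The left-hand side does not depend on $M,R,\epsilon,\eta$. Letting $M,R\to\infty$ and $\epsilon,\eta\to0$, and using (M) and $H(\sigma_{k_0})\leq\log L!\leq L\log L$, we obtain
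\begin{equation}
H(\sigma_{k_0})\sim L\log L\sim k_0hL\sim\log L!.
\label{eq:k0}
\end{equation}
For $1\leq k\leq k_0$, Lemma \ref{lem:basic} (iii) gives
\[
\frac k{k_0}H(\sigma_{k_0})\leq H(\sigma_k)\leq kH(S_1^L).
\]
Both bounds, as well as $\min\{khL,\log L!\}$, are $(1+o(1))khL$ uniformly in this range. For $k>k_0$ the minimum is $\log L!$, and $H(\sigma_{k_0})\leq H(\sigma_k)\leq\log L!$.
\end{pf}

\section{Consequences and a Counter-Example}
The first consequence is an abrupt transition in the information carried by a single shuffle.

\begin{Cor}
Under the assumptions of Theorem \ref{thm:main}, fix $0<\delta<1$ and let $k=k(L)\geq1$. Then
\[
\frac{I(S^{(1)};\sigma_k)}L=\frac{H(\sigma_k)-H(\sigma_{k-1})}L\longrightarrow
\begin{cases}
h&\text{if }k\leq(1-\delta)(\log L)/h,\\
0&\text{if }k\geq(1+\delta)(\log L)/h.
\end{cases}
\]
In the first case $H(S^{(1)}|\sigma_k)=o(L)$.
\label{cor:cut}
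\end{Cor}
\begin{pf}
We use Lemma \ref{lem:basic} (iii) and (\ref{eq:k0}). In the first case $d_k\leq H(S_1^L)=hL+o(L)$, and
\[
(k_0-k)d_k\geq H(\sigma_{k_0})-kH(S_1^L)=(k_0-k)hL-o(L\log L).
\]
In the second case $(k-k_0)d_k\leq\log L!-H(\sigma_{k_0})=o(L\log L)$. In both cases $|k-k_0|$ is at least a constant multiple of $\log L$.
\end{pf}

The entropy also describes the probability of a typical deck.

\begin{Cor}
Under the assumptions of Theorem \ref{thm:main}, let $P_k$ be the law of $\sigma_k$. If $k=k(L)\to\infty$, then
\[
\frac{-\log P_k(\sigma_k)}{\min\{khL,\ \log L!\}}\longrightarrow1\quad\text{in mean.}
\]
\label{cor:aep}
\end{Cor}
\begin{pf}
Write $\zeta$ for the numerator and $\lambda$ for the denominator. We have $\zeta\leq\sum_{t\leq k}-\log p(S^{(t)})$, and this sum has mean $kH(S_1^L)$ and variance $O(kL^2)$. So $\E(\zeta-khL)_+=o(kL)$. Also $\Pr\{\zeta>\log L!+x\}\leq2^{-x}$, so $\E(\zeta-\log L!)_+=O(1)$. Thus $\E(\zeta-\lambda)_+=o(\lambda)$. Theorem \ref{thm:main} says that $\E(\zeta-\lambda)=o(\lambda)$, and hence $\E|\zeta-\lambda|=o(\lambda)$.
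\end{pf}

There is a topological counterpart. Product sets of riffles subject to local constraints grow at the largest possible rate until they nearly fill the group on the logarithmic scale.

\begin{Cor}
Let $\mathcal W_L$ be the set of words of length $L$ in a topologically mixing subshift of finite type over $A_n$ with topological entropy $h_{\rm top}>0$. Then, uniformly in $k\geq1$,
\[
\log\bigl|\{\phi(w_1)\cdots\phi(w_k):w_1,\ldots,w_k\in\mathcal W_L\}\bigr|=(1+o(1))\min\{kh_{\rm top}L,\ \log L!\}.
\]
\label{cor:top}
\end{Cor}
\begin{pf}
The set has at most $\min\{|\mathcal W_L|^k,L!\}$ elements. The subshift carries an irreducible aperiodic Markov measure of finite order with entropy rate $h_{\rm top}$ \cite{Pa}. For this process $\sigma_k$ takes its values in the set, and Theorem \ref{thm:main} gives the lower bound.
\end{pf}

For example, consider two-handed riffles in which at most two cards in a row fall from the same hand. Here $h_{\rm top}=\log\frac{1+\sqrt5}2$. The number of such riffles needed to reach $(L!)^{1-o(1)}$ arrangements is therefore asymptotic to $(\log L)/h_{\rm top}\approx1.44\log L$.

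For $k=1$, formula (\ref{eq:main}) holds for every finite-state stationary process with $h>0$ \cite{AKK,HN}. We finish by showing that for products some condition beyond ergodicity is needed.

\begin{Pro}
There is a stationary ergodic process with $h=1/2$, which is a function of an irreducible periodic finite Markov chain, such that
\[
H(\sigma_k)\leq0.77\log L!\qquad\text{at }k=(\log L)/h
\]
for infinitely many $L$.
\label{pro:counter}
\end{Pro}
\begin{pf}
Let $n=2^{10}$, and number letters and positions from $0$. Choose $\omega$ uniformly in $\{0,\ldots,n-1\}$, and divide $\mathbb Z$ into the pairs $\{x,x+1\}$ with $x+\omega$ even. Let $\psi:\mathbb Z\to\mathbb Z$ exchange or fix the two points of each pair according to independent fair coins. Put
\[
S_x=(\psi(x)+\omega)\bmod n.
\]
The residue of $x+\omega$ modulo $n$, together with the coin of the pair containing $x$, forms a stationary irreducible Markov chain that determines $S_x$. Given $\omega$, the letters determine the coins, so $h=1/2$.

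Let $L=n^m$, and consider one round. A card in position $x$ with label $s=S_x$ moves to the position
\[
x'=|\{0\leq y<L:S_y<s\}|+|\{0\leq y<x:S_y=s\}|.
\]
The image of $\{0,\ldots,L-1\}$ under $\psi$ differs from this set by the replacement of at most two points. So the first count is within $2$ of $sL/n$. The second counts the $y\geq0$ for which $\psi(y)$ is one of $\psi(x)-n,\psi(x)-2n,\ldots$, and is within $1$ of $\lfloor\psi(x)/n\rfloor$. Now $L\equiv1$ modulo $L-1$, and $s-(\psi(x)\bmod n)$ equals $\omega$ or $\omega-n$. It follows that
\[
nx'\equiv x+\omega+e+ne'\pmod{L-1}
\]
for integers $e,e'$ with $|e|\leq1$ and $|e'|\leq4$.

Iterate this for $k=20m=(\log L)/h$ rounds, with offsets $\omega_1,\ldots,\omega_k$. Since $n^m\equiv1$ modulo $L-1$, the final position of the card that starts at $x$ is congruent to
\[
x+\sum_{t=1}^kn^{t-1}\omega_t+\sum_{i=0}^{m-1}n^iE_i
\]
for some integers $E_i$ with $|E_i|\leq100$. Given the offsets, each card therefore has at most $2\cdot201^m$ possible final positions. Hence
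\[
H(\sigma_k)\leq k\log n+L(1+m\log201)=\Bigl(\frac{\log201}{10}+o(1)\Bigr)\log L!,
\]
and $\log201<7.66$.
\end{pf}

The letters of this example do not themselves form a first-order Markov chain. We do not know whether (\ref{eq:main}) holds for every irreducible periodic first-order chain with $h>0$.

\end{document}
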